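# On the smallest Riemann problem that solves a generic partially homogeneous random walk in the quarter plane with axis-parallel interior jumps

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially homogeneous nearest-neighbour random walks in the quarter plane are solved by scalar Riemann boundary value problems. We determine how large the problem must become when the jumps are longer. Let coordinate $i$ fall by at most $k_i$ and rise by at most $l_i$ in one step, and let only one coordinate move at a time in the homogeneous interior. For almost every ergodic walk of this type, the boundary generating functions are obtained from vector Riemann problems of size at most

$$r=\min(k_1k_2,\;l_1l_2).$$

If $r\ge2$, none of them can be obtained from finitely many problems of smaller size. This remains true if one may also solve algebraic differential equations and make changes of variable with virtually solvable monodromy, among functions with countably many singularities. For generic walks of this type, scalar problems therefore suffice for batch arrivals alone or batch departures alone, but not for both. We also obtain, for each $m\ge2$, Markov-modulated nearest-neighbour walks with $m$ phases that need size $m$.

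## 1 Introduction

We study Markov chains on $\mathbb Z_+^2$ whose dependence on the state stops at two thresholds $N_1,N_2$. The probability of the jump $(i,j)$ from $(n_1,n_2)$ satisfies

$$p_{i,j}(n_1,n_2)=p_{i,j}\big(\min(n_1,N_1),\min(n_2,N_2)\big).\tag{1}$$

The quarter plane thus consists of a finite corner, two strips and an interior:

$$\begin{aligned}S_a&=\{n_1<N_1,\ n_2<N_2\},&S_b&=\{n_1\ge N_1,\ n_2<N_2\},\\S_c&=\{n_1<N_1,\ n_2\ge N_2\},&S_d&=\{n_1\ge N_1,\ n_2\ge N_2\}.\end{aligned}$$

For nearest-neighbour jumps, Dimitriou [6] reduces the stationary analysis to linear algebra and a scalar Riemann problem, whatever the thresholds. He argues that the method adapts to bounded batch departures, and proposes Markov modulation as a next step. We ask how far any method built on scalar problems can go in these two directions.

### 1.1 Related work

The boundary value method is developed in [7, 8], and was applied to partially homogeneous birth-and-death processes in [9]. Cohen and Boxma [5] allow long upward jumps when the downward jumps have length one.

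The closest work on arbitrary bounded jumps is by Fayolle and Raschel [10]. They announce a reduction to a generalized vector problem with shifts. They also remark, without proof, that closed forms should not be expected in general. Walks with long steps are enumerated in [1, 3], and the grid of kernel zeros used below is an instance of the orbit of [3]. Scalar problems for harmonic functions with long downward jumps appear in [12]. We know of no earlier lower bound on the size of the Riemann problem needed for a stationary distribution.

Our proof draws on several older ideas. Hurd [13] and Shanin and Doubravsky [16] continue Wiener–Hopf factors around branch points, and [16] derives an obstruction to commutative factorization. Khovanskii [14] uses monodromy to exclude solutions by quadratures. Singer [17] uses algebraic groups to decide whether a linear differential equation can be solved through equations of lower order. Differentiating a matrix group with respect to a parameter comes from differential algebraic groups and parametrized Galois theory [4, 11].

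### 1.2 Our contribution

#### 1.2.1 Fundamental contribution

We consider walks with no diagonal jumps in $S_d$. For almost every ergodic walk of this kind, Theorem 1 shows that the smallest sufficient size is exactly $\min(k_1k_2,l_1l_2)$, in the sense of Definition 1. The thresholds play no role. The lower bound applies to any method made of these operations that is meant to cover all walks with the given jump lengths.

Non-solvable monodromy alone cannot separate size $r$ from size $r-1$ when $r\ge3$. We therefore prove a finer criterion, Theorem 2.

#### 1.2.2 Applications

Within the same generic family, batch departures of any bounded size need only scalar problems if arrivals are single. If one queue can both gain and lose two jobs at once, scalar problems no longer suffice. They also fail for some nearest-neighbour walks with two modulating phases.

Section 2 describes the model and states the main theorem. Section 3 contains the analysis and Section 4 the applications. The longer proofs are in the appendices.

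## 2 Model description

Fix positive integers $k_1,k_2,l_1,l_2$ and thresholds $N_1\ge k_1$, $N_2\ge k_2$. A jump $(i,j)$ is *permitted* if

- $-k_1\le i\le l_1$ and $-k_2\le j\le l_2$,
- it does not leave $\mathbb Z_+^2$, and
- $ij=0$ whenever it starts in $S_d$.

Let $\mathcal W$ be the set of chains satisfying (1) in which exactly the permitted jumps have positive probability. It is an open polytope with coordinates $p_{i,j}(n)$, $(i,j)\ne(0,0)$, and "almost every" refers to Lebesgue measure on it. All these chains are irreducible.

The ergodic chains include a non-empty open set. Indeed, Foster's criterion applies whenever $n_1+n_2$ has negative drift at every state other than the origin.

For an ergodic chain with stationary distribution $\pi$, the *boundary generating functions* are

$$g_j(x)=\sum_{n_1\ge N_1}\pi(n_1,j)x^{n_1-N_1}\quad(j<N_2),\qquad h_i(y)=\sum_{n_2\ge N_2}\pi(i,n_2)y^{n_2-N_2}\quad(i<N_1).$$

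We now specify what a solution method may do. Functions are multivalued and meromorphic, and operations may be applied to any branches. A function is *admissible* if its germs can be continued along every path that avoids some fixed countable set. These are the $\mathcal S$-functions of [14].

**Definition 1.** For $s\ge1$, let $\mathcal R_s$ be the smallest class that contains the rational functions and is closed under the following operations.

- **(O1) Differential equations.** Add any admissible function with a germ that is differentially algebraic over the differential field generated by germs of members.
- **(O2) Changes of variable.** Add $f\circ\omega$, where $f$ is a member and $\omega$ is a non-constant admissible function with virtually solvable monodromy group.
- **(O3) Riemann problems of size at most $s$.** Let $\mathcal L$ be a closed set made of finitely many smooth arcs and points. Let $\Phi$ be a vector of at most $s$ functions meromorphic in $\mathbb C\setminus\mathcal L$. Suppose that near each point of $\mathcal L$, with countably many exceptions, $\mathcal L$ is a single arc and $\Phi$ has continuous boundary values with
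$$\Phi^+=G\Phi^-+c,\qquad\det G\ne0.$$
The entries of $G$ and $c$ must be holomorphic branches of members from a fixed finite list. Add the components of $\Phi$.

**Remark 1.** By [14, Theorem 3], (O1) includes arithmetic, algebraic equations, derivatives, integrals, exponentials and linear differential equations of any order. Operation (O3) with $s=1$ includes Cauchy integrals and all single-valued meromorphic functions. Operation (O2) includes algebraic substitutions and elliptic functions of elliptic integrals of the first kind. The conformal maps of the nearest-neighbour theory are composed of these [8, Chapter 5]. Some restriction on $\omega$ is unavoidable, since otherwise one could take $\omega=g_0$.

**Theorem 1.** *Let $r=\min(k_1k_2,l_1l_2)$. Almost every ergodic walk in $\mathcal W$ has the following properties.*

1. *All the functions $g_j,h_i$ belong to $\mathcal R_r$. Apart from algebraic operations and substitutions, it suffices to solve one Riemann problem of size at most $r$ with algebraic coefficients, followed by scalar problems with $G=1$.*
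2. *If $r\ge2$, none of the functions $g_j,h_i$ belongs to $\mathcal R_{r-1}$.*

Definition 1 allows arbitrary complex constants. Accordingly, part 1 does not compute the finitely many constants that enter the solution.

## 3 Analysis

The proof has three steps.

**Step 1.** We arrange the zeros of the kernel in a rectangular grid that depends on one variable $w$.

**Step 2.** We extend the functional equation to all of the grid except an $l_1\times l_2$ block. The values of the unknown functions give a Riemann problem of size at most $k_1k_2$. The error on the block gives one of size at most $l_1l_2$.

**Step 3.** We compute the monodromy of the error and show that smaller problems cannot produce it.

The *mirror image* of a statement is obtained by exchanging the coordinates and replacing $w$ by $-w$.

### 3.1 Generating functions and the functional equation

Put $q_n(x,y)=\sum p_{i,j}(n)(x^iy^j-1)$. In the interior, $q_n=P(x)+Q(y)$, where

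$$P(x)=\sum_{i=-k_1}^{l_1}p_{i,0}(N_1,N_2)(x^i-1),\qquad Q(y)=\sum_{j=-k_2}^{l_2}p_{0,j}(N_1,N_2)(y^j-1).$$

Let $\mathbf g=(g_j)$ and $\mathbf h=(h_i)$ be column vectors. Let $\mathbf A,\mathbf B$ be the row vectors of polynomials

$$A_j=x^{N_1}y^jq_{(N_1,j)}\quad(j<N_2),\qquad B_i=x^iy^{N_2}q_{(i,N_2)}\quad(i<N_1).$$

Set also $C=\sum_{n\in S_a}\pi(n)x^{n_1}y^{n_2}q_n$ and $g(x,y)=\sum_{n\in S_d}\pi(n)x^{n_1-N_1}y^{n_2-N_2}$. Stationarity gives, for $|x|,|y|\le1$,

$$-x^{N_1}y^{N_2}\big(P(x)+Q(y)\big)g(x,y)=L(x,y):=\mathbf A\mathbf g(x)+\mathbf B\mathbf h(y)+C.\tag{2}$$

Write $m_i=N_i-k_i$. The left side is divisible by $x^{m_1}y^{m_2}$. Comparing Taylor coefficients yields

$$\mathbf A^0(x)\mathbf g(x)=\mathbf c(x),\qquad\mathbf B^0(y)\mathbf h(y)=\tilde{\mathbf c}(y).\tag{3}$$

The rows of $\mathbf A^0$ are the coefficients of $1,y,\dots,y^{m_2-1}$ in $\mathbf A$, and $\mathbf c$ is a vector of polynomials. The second equation is the mirror image of the first.

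### 3.2 Kernel analysis

We work under the following condition.

**(K)** The critical points of $P$ and $-Q$ in $\mathbb C\setminus\{0\}$ are simple. Their critical values are all distinct and lie off the imaginary axis.

Let $W_0$ consist of these critical values and $0$. Denote the roots of

$$P(x)=w,\qquad Q(y)=-w$$

by $x_a(w)$, $a\in X$, and $y_b(w)$, $b\in Y$. Here $|X|=k_1+l_1$ and $|Y|=k_2+l_2$. The roots are holomorphic along the imaginary axis. They generate a finite extension $\mathbb K$ of $\mathbb C(w)$.

On the unit circle, $\operatorname{Re}P(x)<0$ unless $x=1$. Hence no root $x_a$ meets the circle while $\operatorname{Re}w\ge0$, $w\neq0$. Letting $w\to\infty$ shows that $k_1$ roots then lie inside and $l_1$ outside. The mirror image holds for the $y_b$. Let $I\subset X$ and $J\subset Y$ index the outer roots along the axis, so that $|I|=l_1$ and $|J|=l_2$.

We call $a\in X$ a *row* and $b\in Y$ a *column*. For a list $\eta=(\eta_1,\dots,\eta_{k_2})$, let $\Delta(x;\eta)$ be the determinant of the remainders of the $N_2$ polynomials $A_j(x,\cdot)$ modulo $y^{m_2}\prod_i(y-\eta_i)$. If the $\eta_i$ are distinct and non-zero, then $\Delta(x;\eta)\neq0$ exactly when the map

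$$\mathbf u\mapsto\big(\mathbf A^0(x)\mathbf u,\ \mathbf A(x,\eta_1)\mathbf u,\dots,\mathbf A(x,\eta_{k_2})\mathbf u\big)$$

is invertible. The *minors of row $a$* are the $\Delta(x_a;\eta)$ in which $\eta$ consists of $k_2$ different roots $y_b$. Minors of columns are the mirror images. Assume for now that no minor vanishes identically.

Define

$$\mathcal A_a=\big\{(\mathbf A(x_a,y_b)\mathbf u)_{b\in Y}:\ \mathbf u\in\mathbb K^{N_2},\ \mathbf A^0(x_a)\mathbf u=0\big\}.$$

This space has dimension $k_2$, and any $k_2$ of its coordinates can be prescribed freely. Let $\mathcal A\subset\mathbb K^{X\times Y}$ consist of the arrays whose row $a$ lies in $\mathcal A_a$ for every $a$. Define $\mathcal B_b$ and $\mathcal B$ in the same way for columns, and put

$$E=(\mathcal A+\mathcal B)\cap\mathbb K^{I\times J}.$$

For $J'\subset Y$ with $|J'|=l_2$, let $\mathsf R_{J'}$ be the projection onto $\mathbb K^{X\times J'}$ along $\mathcal A$. It acts on each row separately. For $I'\subset X$ with $|I'|=l_1$, let $\mathsf C_{I'}$ be the projection onto $\mathbb K^{I'\times Y}$ along $\mathcal B$. It acts on each column separately.

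Given $a\in I$, $a'\notin I$, $b\in J$ and $b'\notin J$, put

$$I'=(I\setminus\{a\})\cup\{a'\},\qquad J'=(J\setminus\{b\})\cup\{b'\},\qquad M=\mathsf R_J\mathsf C_I\mathsf R_{J'}\mathsf C_{I'}\big|_{\mathbb K^{I\times J}}.\tag{4}$$

**Lemma 1.** *Almost every walk in $\mathcal W$ satisfies (K), the following conditions, and their mirror images.*

- **(G1)** *No minor vanishes identically. Moreover, if $0\ne\mathbf u\in\mathbb K^{N_2}$ satisfies $\mathbf A^0(x_a)\mathbf u=0$, and $\mathbf A(x_a,y_b)\mathbf u=0$ for $k_2-1$ indices $b$, then no entry of $\mathbf u$ is zero.*
- **(G2)** *$\dim E=r$.*
- **(G3)** *For each map (4), $\det M$ is a non-constant function of $w$.*
- **(G4)** *If $w\in W_0$, then $\Delta(x;\eta)\neq0$ for every root $x\ne1$ of $P=w$ and every list $\eta$ of roots of $Q=-w$, repetitions allowed.*
- **(G5)** *If $w\notin W_0$, then for each $a$ the polynomials $A_j(x_a,\cdot)$ are linearly independent. Among all rows and columns, at most one has a minor that vanishes at $w$.*

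*Proof.* See Appendix A. $\square$

We assume these conditions from now on.

**Lemma 2.** *Each map $M-1$ has rank one, and together these maps span $\operatorname{Hom}(\mathbb K^{I\times J},E)$.*

*Proof.* Let $e_{cd}$ denote the unit arrays, and put $\mathsf N=\mathsf R_J\mathsf C_I-\mathsf C_I\mathsf R_J$. Both products take values in $\mathbb K^{I\times J}$ and are congruent to the identity modulo $\mathcal A+\mathcal B$. So the image of $\mathsf N$ lies in $E$. Conversely, let $U=U_1+U_2\in E$ with $U_1\in\mathcal A$ and $U_2\in\mathcal B$. Then

$$U=\mathsf R_J\mathsf C_IU=\mathsf R_J\mathsf C_IU_1=\mathsf NU_1.$$

Also $\mathsf Ne_{cd}=0$ if $c\in I$ or $d\in J$. Hence the arrays $\mathsf Ne_{a'b'}$, with $a'\notin I$ and $b'\notin J$, span $E$.

The product $\mathsf C_I\mathsf R_J\mathsf R_{J'}\mathsf C_{I'}$ is the identity on $\mathbb K^{I\times J}$. Therefore $M-1=\mathsf N\mathsf R_{J'}\mathsf C_{I'}$. Its image consists of multiples of $\mathsf Ne_{a'b'}$, because $\mathsf N$ kills every other unit array of $I'\times J'$.

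Now let $(c,d)\in I\times J$. If $c\ne a$, both column projections in (4) act trivially on arrays supported in row $c$. Thus $Me_{cd}=\mathsf R_J\mathsf R_{J'}e_{cd}=e_{cd}$. In the same way, $Me_{cd}=e_{cd}$ if $d\ne b$.

So $M-1$ is a multiple of $U\mapsto U_{ab}\,\mathsf Ne_{a'b'}$, and it is non-zero by (G3). The pairs $(a,b)$ and $(a',b')$ vary independently, which proves the lemma. $\square$

### 3.3 Solution of the functional equation

Near the imaginary axis, away from $0$, put $\mathbf u_a=\mathbf g(x_a)$ for $a\notin I$ and $\mathbf v_b=\mathbf h(y_b)$ for $b\notin J$. Write

$$D_{ab}=\mathbf A(x_a,y_b)\mathbf u_a+\mathbf B(x_a,y_b)\mathbf v_b+C(x_a,y_b).$$

By (2) and (3), each $\mathbf u_a$ with $a\notin I$ solves the *row system*

$$\mathbf A^0(x_a)\mathbf u_a=\mathbf c(x_a),\qquad D_{ab}=0\quad(b\notin J).\tag{5}$$

This system has a unique solution by (G1), and we use it to define $\mathbf u_a$ for $a\in I$. The mirror *column system* defines $\mathbf v_b$ for $b\in J$. The array $D$ is now defined on the whole grid and is supported on $I\times J$. We write $\mathbf u_a^{J'}$ for the solution of (5) with $J'$ in place of $J$, the $\mathbf v_b$ being unchanged.

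All these functions are affine over $\mathbb K$ in the values of $\mathbf g$ at the inner roots. They can therefore be continued through the closed right half-plane, outside a finite set. Using $\mathbf h$ instead, they can be continued through the closed left half-plane. Passing an exceptional point of the axis on either side leads to the functions just defined, since the row and column systems persist. As $\mathbf g$ and $\mathbf h$ are bounded in the unit disc, the growth at exceptional points and at infinity is at most polynomial.

Fix a base point on the axis, and consider products of loops that each stay in one closed half-plane. Such a product $\gamma$ sends $x_a$ to $x_{\sigma a}$ and $y_b$ to $y_{\tau b}$, for some permutations $\sigma,\tau$. Let it act on arrays by $(\gamma*U)_{\sigma a,\tau b}=\gamma(U_{ab})$. This action preserves $\mathcal A$ and $\mathcal B$, so

$$\gamma*\mathsf R_{J'}U=\mathsf R_{\tau J'}(\gamma*U),\qquad\gamma*\mathsf C_{I'}U=\mathsf C_{\sigma I'}(\gamma*U).\tag{6}$$

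Call $\gamma$ a *right loop* if $\sigma I=I$ and $\gamma\mathbf u_a=\mathbf u_{\sigma a}$ for all $a\notin I$. Right loops form a group, which contains every loop in the right half-plane. *Left loops* are the mirror images.

**Lemma 3.** *A right loop satisfies, for all $a$ and $b$,*

$$\gamma\mathbf v_b=\mathbf v_{\tau b},\qquad\gamma\mathbf u_a=\mathbf u_{\sigma a}^{\tau J},\qquad\gamma*D=\mathsf R_{\tau J}D.$$

*A left loop satisfies $\gamma\mathbf u_a=\mathbf u_{\sigma a}$ for all $a$, and $\gamma*D=\mathsf C_{\sigma I}D$.*

*Proof.* Apply a right loop to the column systems and then to the row systems. Uniqueness gives the first two identities. By these, $\gamma*D$ differs from $D$ by an element of $\mathcal A$, with scalars extended to germs. It is supported on $X\times\tau J$, which gives the third identity. The rest is the mirror image. $\square$

**Proof of Theorem 1, part 1.** We use Galois descent [15, Chapter X]: if a finite group of automorphisms of $\mathbb K$ acts semilinearly on a finite-dimensional $\mathbb K$-space, then that space has a basis of invariant vectors.

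*Size $k_1k_2$.* Let $\mathcal E$ be the $\mathbb K$-span of $1$ and the entries of $\mathbf u_a$, $a\notin I$. Each $\mathbf u_a$ satisfies $m_2$ independent equations (3), so $\dim\mathcal E\le k_1k_2+1$. By the row and column systems, $\mathcal E$ is also spanned by $1$ and the entries of $\mathbf v_b$, $b\notin J$.

A loop in the right half-plane acts on $\mathcal E$ in a way that depends only on its action on $\mathbb K$. So $\mathcal E$ has a basis $(1,\Phi^+)$ with $\Phi^+$ single-valued and meromorphic in that half-plane. The left half-plane gives a basis $(1,\Phi^-)$. On the axis, therefore,

$$\Phi^+=G\Phi^-+c,$$

with $G$ invertible and all coefficients in $\mathbb K$. Hence $\mathcal E\subset\mathcal R_{k_1k_2}$. Locally $\mathbf g=\mathbf u_a\circ P$ and $\mathbf h=\mathbf v_b\circ(-Q)$, so their entries lie in this class too.

*Size $l_1l_2$.* By Lemma 3, the same argument applies to the $\mathbb K$-span of the entries of $D$. It gives a homogeneous problem of size at most $l_1l_2$, so every $D_{ab}$ belongs to $\mathcal R_{l_1l_2}$.

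It remains to recover $\mathbf g$. Extend it beyond the unit disc to a piecewise meromorphic function $\hat{\mathbf g}$ as follows.

- Where $\operatorname{Re}P(x)<0$, solve the row system at $x$, using $\mathbf h$ at the $k_2$ inner roots of $Q(y)=-P(x)$. This agrees with $\mathbf g$ where $|x|\le1$. Define $\hat{\mathbf h}$ on $\operatorname{Re}Q(y)<0$ in the mirror way.
- Where $\operatorname{Re}P(x)>0$ and $|x|>1$, every root $y$ has $\operatorname{Re}Q(y)<0$. Solve the row system with $\hat{\mathbf h}$ for each set of $k_2$ roots, and take the average.

Then $\hat{\mathbf g}$ is meromorphic off $\mathcal L=\{|x|\ge1,\ \operatorname{Re}P(x)=0\}$, with at most polynomial growth. At a point $x_a(w)\in\mathcal L$, its two boundary values are $\mathbf u_a$ and the average of the $\mathbf u_a^{J'}$.

The difference $\mathbf u_a-\mathbf u_a^{J'}$ is killed by $\mathbf A^0(x_a)$, and $\mathbf A(x_a,y_b)$ sends it to $D_{ab}$ for $b\notin J'$. It is therefore $\mathbb K$-linear in $D$. So each entry of $\hat{\mathbf g}$ solves a scalar problem with $G=1$ and a jump in $\mathcal R_{l_1l_2}$. The mirror argument treats $\mathbf h$. $\square$

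### 3.4 The lower bound

**Lemma 4.** *The array $D$ is not identically zero.*

*Proof.* See Appendix B. $\square$

**Theorem 2.** *Let $\mathbb K$ be a field of germs that is finite over $\mathbb C(w)$. Let $D\ne0$ be a vector of $l$ meromorphic germs, and let $M_1,\dots,M_p\in GL_l(\mathbb K)$. Assume that:*

1. *for each $\nu$, continuation along some loop fixes $\mathbb K$ pointwise and carries $D$ to $M_\nu D$;*
2. *each $M_\nu-1$ has rank one, and each $\det M_\nu$ is non-constant;*
3. *the maps $M_\nu-1$ span $\operatorname{Hom}(\mathbb K^l,E)$, for a subspace $E\subset\mathbb K^l$ of dimension $r\ge2$.*

*Then some entry of $D$ does not belong to $\mathcal R_{r-1}$.*

*Proof.* See Appendix C. $\square$

**Proof of Theorem 1, part 2.** Choose simple loops around the individual critical values, each within one half-plane, that generate the fundamental group of the complement of these values.

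A loop around a critical value of $P$ has $\tau=1$, and $\sigma$ is a transposition. It is a left loop. This is clear if it lies on the left, and follows from the first identity of Lemma 3 if it lies on the right. These transpositions generate a transitive group, because $x^{k_1}(P(x)-w)$ is irreducible. Hence they generate all permutations of $X$. The mirror statements hold for $-Q$.

For the indices in (4), we can thus choose a left loop $\alpha$ with permutations $((a\,a'),1)$ and a right loop $\beta$ with permutations $(1,(b\,b'))$. Lemma 3 and (6) give

$$\begin{aligned}\beta*D&=\mathsf R_{J'}D,&\alpha\beta*D&=\mathsf R_{J'}\mathsf C_{I'}D,\\\beta\alpha\beta*D&=\mathsf R_J\mathsf C_{I'}\mathsf R_{J'}D,&\alpha\beta\alpha\beta*D&=MD.\end{aligned}$$

The last loop fixes $\mathbb K$. By Lemmas 1, 2 and 4, Theorem 2 applies. So $D_{ab}\notin\mathcal R_{r-1}$ for some $(a,b)\in I\times J$.

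Suppose that $g_j\in\mathcal R_{r-1}$. Choose any $a',b'$, with $\alpha,\beta$ as above. By (O2), the $j$-th entry of $\mathbf u_{a'}$ is in the class. So are the $j$-th entries of its branches $\alpha\mathbf u_{a'}=\mathbf u_a$ and $\beta\mathbf u_a=\mathbf u_a^{J'}$. But

$$\mathbf u_a-\mathbf u_a^{J'}=D_{ab}\,\boldsymbol\theta,$$

where $\boldsymbol\theta\in\mathbb K^{N_2}$ satisfies $\mathbf A^0(x_a)\boldsymbol\theta=0$, $\mathbf A(x_a,y_b)\boldsymbol\theta=1$, and $\mathbf A(x_a,y_d)\boldsymbol\theta=0$ for the $k_2-1$ indices $d\notin J\cup J'$. By (G1), $\theta_j\ne0$. Hence $D_{ab}\in\mathcal R_{r-1}$, a contradiction. The mirror argument treats $h_i$. $\square$

## 4 Applications

### 4.1 Two coupled queues with batches

Read $k_i$ and $l_i$ as the largest departure and arrival batches at queue $i$. For almost every ergodic walk in $\mathcal W$, scalar problems suffice if and only if $k_1=k_2=1$ or $l_1=l_2=1$.

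Equation (3) leaves $k_1+k_2$ unknown functions. This number does not predict the size of the problem.

| Departures $(k_1,k_2)$ | Arrivals $(l_1,l_2)$ | Unknown functions | Smallest size |
|---|---|---|---|
| $(1,1)$ | any | $2$ | $1$ |
| $(k,k)$ | $(1,1)$ | $2k$ | $1$ |
| $(2,1)$ | $(2,1)$ or $(1,2)$ | $3$ | $2$ |
| $(k,k)$ | $(k,k)$ | $2k$ | $k^2$ |

The second line confirms, within $\mathcal W$, the expectation in [6] that batch departures admit a scalar treatment. Here the scalar unknown is the single entry of $D$. The processor-sharing model of [6, Section 4.1] itself has diagonal interior jumps and is not covered.

### 4.2 Markov-modulated nearest-neighbour walks

**Theorem 3.** *For each $m\ge2$ there is an ergodic Markov-modulated nearest-neighbour walk in the quarter plane, with $m$ phases, whose boundary generating functions all lie in $\mathcal R_m$ but do not all lie in $\mathcal R_{m-1}$. Its transition probabilities depend only on the phase and on which coordinates are zero.*

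*Proof.* Take a walk satisfying Theorem 1 with $k_1=l_1=N_1=m$ and $k_2=l_2=N_2=1$. Write $n_1=m\nu+\phi$ with $0\le\phi<m$. Then $(\nu,n_2)$ is a nearest-neighbour walk with phase $\phi$ and the stated homogeneity.

Its generating functions on the vertical axis are the $h_\phi$. Those on the horizontal axis are $f_\phi(x)=\sum_{\nu\ge1}\pi(m\nu+\phi,0)x^{\nu-1}$, and

$$g_0(x)=\sum_\phi x^\phi f_\phi(x^m),\qquad f_\phi(x^m)=\frac1m\sum_{\zeta^m=1}(\zeta x)^{-\phi}g_0(\zeta x).$$

Both claims follow from Theorem 1 with $r=m$. $\square$

## 5 Conclusion

For generic ergodic walks with axis-parallel interior jumps, the size of the Riemann problem is governed by the jump lengths alone. It equals $\min(k_1k_2,l_1l_2)$. The scalar method of [6] therefore has no extension, within the operations of Definition 1, to all bounded jumps or to all Markov-modulated walks.

Two questions remain open. We have no upper bound when diagonal interior jumps are allowed, and we do not know whether any finite size then suffices. Nor do we know how far the restriction on changes of variable in (O2) can be weakened.

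## Appendix A. Proof of Lemma 1

**Condition (K).** Write $p_{\pm1}$ for the coefficients of $x^{\pm1}$ in $P$. Varying $p_1$ adds a constant to $P'$, so the critical points are simple for all but finitely many values of $p_1$. A simple critical point $c$ depends analytically on the parameters, and

$$\partial P(c)/\partial p_{\pm1}=c^{\pm1}-1.$$

Outside the hyperplane $P'(1)=0$, we have $c\ne1$. Then the difference between $P(c)$ and any other critical value of $P$ or $-Q$ has non-zero gradient. So does $\operatorname{Re}P(c)$, because $\operatorname{Re}c=\operatorname{Re}c^{-1}=1$ forces $c=1$. With the mirror argument, this gives (K) almost everywhere.

Now fix $P,Q$ satisfying (K), and treat the jump probabilities in the two strips as complex variables. By Fubini's theorem, it suffices to prove each remaining condition outside a proper algebraic subset of this parameter space.

Each coefficient of $q_{(N_1,j)}$ in $y$ is a Laurent polynomial in $x$ with $|X|+1$ coefficients. The only constraint is $q_{(N_1,j)}(1,1)=0$. Interpolation at $1$ and at the $x_a$ gives the following fact.

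$(*)$ *For fixed $w\notin W_0$, the polynomials $A_j(x_a,\cdot)$ and $B_i(\cdot,y_b)$ can all be prescribed independently. The only restrictions are that $A_j$ has exponents between $\max(0,j-k_2)$ and $j+l_2$, and the mirror restriction on $B_i$. The $A_j(x,\cdot)$ can likewise be prescribed at any single point $x\ne0,1$.*

**Conditions (G1) and (G4).** The choice $A_j(x,\cdot)=y^j$ gives $\Delta=1$. For the second half of (G1), fix $j$ and take the other $N_2-1$ polynomials to be $1,y,\dots,y^{N_2-2}$, in order. They are independent modulo any polynomial of degree $N_2-1$, so $u_j=0$ forces $\mathbf u=0$. Thus none of the finitely many determinants involved is the zero polynomial in the parameters.

**Condition (G2).** We have $\mathcal A+\mathcal B+\mathbb K^{I\times J}=\mathbb K^{X\times Y}$ and

$$|X|k_2+|Y|k_1-|X||Y|=k_1k_2-l_1l_2.$$

So (G2) says that $\mathcal A+\mathcal B$ has the largest possible dimension, $\min(|X||Y|,\ |X|k_2+|Y|k_1)$. It suffices to attain this at one $w\notin W_0$, with all minors non-zero.

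Every tuple of subspaces $\mathcal A_a,\mathcal B_b$ of the right dimensions occurs. To see this, use $(*)$ with $A_j=y^j$ for $j<m_2$ and $A_{m_2+j}=y^{m_2}f_j$ for $j<k_2$. Every $k_2$-dimensional space of polynomials of degree less than $|Y|$ has a basis with $\deg f_j\le j+l_2$, as required.

Non-zero minors and maximal dimension are open conditions on a product of Grassmannians, and the first is non-empty. We verify that the second is non-empty using coordinate subspaces.

Number rows and columns from zero. In row $a$, colour red the cells in columns $ak_2,\dots,ak_2+k_2-1$ modulo $|Y|$. The numbers of red cells in two columns differ by at most one. So either every column has at least $k_1$ other cells, or every column has at most $k_1$. Choose $k_1$ blue cells in each column, disjoint from the red cells in the first case and covering all other cells in the second. The red and blue coordinate subspaces have a sum of maximal dimension.

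**Condition (G3).** Let $\kappa_c$ be the $b'$-coordinate of the vector of $\mathcal A_c$ that equals $1$ at $b$ and vanishes outside $J\cup J'$. On row $c$, the map $\mathsf R_{J'}:\mathbb K^J\to\mathbb K^{J'}$ has determinant $-\kappa_c$, when $b'$ takes the place of $b$. Its inverse is $\mathsf R_J$. With the mirror quantities $\tilde\kappa_d$, multiplying the four determinants in (4) gives

$$\det M=\frac{\kappa_{a'}\tilde\kappa_b}{\kappa_a\tilde\kappa_{b'}}.$$

The derivative of this expression in $w$ is rational in the parameters, and regular wherever no minor vanishes identically. It suffices to find one such parameter point at which it is non-zero.

Take $q_{(N_1,j)}=y-x$ and $q_{(i,N_2)}=x-1$ for all $i,j$. No minor vanishes identically, because $x_c\not\equiv1$, and $x_c\equiv y_d$ would force $P=-Q$. The space $\mathcal A_c$ consists of the values of $(y-x_c)y^{m_2}f(y)$ with $\deg f<k_2$, while $\mathcal B_d$ does not depend on $d$. Hence

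$$\det M=\frac{(y_{b'}-x_{a'})(y_b-x_a)}{(y_b-x_{a'})(y_{b'}-x_a)}.$$

As $w\to i\infty$, we have $x_{a'},y_{b'}\to0$ and $x_a,y_b\to\infty$. This non-zero function therefore tends to $0$, so it is not constant.

**Condition (G5).** Fix $w\notin W_0$. By $(*)$, minors belonging to two different rows or columns, or to a row and a column, are non-zero polynomials in disjoint sets of independent variables. Their common zero set has codimension two.

If the $A_j(x_a,\cdot)$ are dependent, then the coefficient of $y^{j+l_2}$ in some $A_j$ vanishes. The determinant of their coefficients of $1,\dots,y^{N_2-1}$ vanishes as well. The choice $A_j=y^j$ shows that this determinant is not identically zero on any of those hyperplanes. So dependence also has codimension at least two.

The pairs (parameters, $w$) that violate (G5) thus form a constructible set whose fibres over $w$ have codimension at least two. Its projection to the parameter space lies in a proper algebraic subset. $\square$

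## Appendix B. Proof of Lemma 4

Suppose that $D\equiv0$. The functions $\hat{\mathbf g},\hat{\mathbf h}$ of Section 3.3 then have no jumps and at most polynomial growth. So $\mathbf g$ and $\mathbf h$ are rational. By continuation, (3) holds everywhere and $L(x_a,y_b)\equiv0$ for all $a,b$.

There are no poles in the closed unit disc. Since $\pi>0$, the function $g_0$ is not a polynomial. Hence, for some $w^*\in\mathbb C$, either $\mathbf g$ has a pole at a root of $P=w^*$ or $\mathbf h$ has one at a root of $Q=-w^*$. By symmetry we may assume $\operatorname{Re}w^*\ge0$. Then at least $k_1$ roots of $P=w^*$, counted with multiplicity, lie in the closed disc.

*Case 1: $w^*\in W_0$.* Let $y$ tend to a root $y^*\neq1$ of $Q=-w^*$. Take $k_1$ roots $x_c$ of $P=-Q(y)$ whose limits lie in the closed disc. The remainder of $\mathbf B(\cdot,y)\mathbf h(y)$ modulo $x^{m_1}\prod_c(x-x_c)$ is the Hermite interpolant of $-\mathbf A\mathbf g-C$ at these nodes. It stays bounded, since $\mathbf g$ is holomorphic at their limits. By (G4), $\mathbf h(y)$ stays bounded.

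So $\mathbf h$ is regular at every root of $Q=-w^*$. The mirror argument, with any $k_2$ of these roots, shows that $\mathbf g$ is regular at every root of $P=w^*$. This is a contradiction.

*Case 2: $w^*\notin W_0$.* Take the highest order of a pole at $w^*$ among all the functions $\mathbf g(x_a(w))$ and $\mathbf h(y_b(w))$. Let $\mathbf u_a^*,\mathbf v_b^*$ be the Laurent coefficients of that order. At $w^*$ they satisfy

$$\mathbf A^0(x_a)\mathbf u_a^*=0,\qquad\mathbf B^0(y_b)\mathbf v_b^*=0,\qquad U_{ab}:=\mathbf A(x_a,y_b)\mathbf u_a^*=-\mathbf B(x_a,y_b)\mathbf v_b^*.$$

If $\mathbf u_a^*\neq0$, the polynomial $\mathbf A(x_a,\cdot)\mathbf u_a^*$ is non-zero by (G5). It is divisible by $y^{m_2}$ and has degree less than $m_2+|Y|$, so it cannot vanish at every $y_b$. With the mirror statement, this shows that $U\ne0$.

At least $k_1$ rows of $U$ vanish, namely those with $|x_a|\le1$. So each non-zero column has a vanishing minor, and by (G5) there is exactly one such column. A non-zero row then has $|Y|-1\ge k_2$ zero entries. That row has a vanishing minor too, contrary to (G5). $\square$

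## Appendix C. Proof of Theorem 2

We place $\mathcal R_{r-1}$ inside a field built from two kinds of extension. We then find a property of fields that both kinds preserve, and that fails for any field containing the entries of $D$.

### C.1 Fields that contain $\mathcal R_s$

Let $\Xi\subset\mathbb C$ be countable and let $z\notin\Xi$. Write $\Omega=\Omega(\Xi,z)$ for the differential field of germs at $z$ that can be continued along every path in $\mathbb C\setminus\Xi$. The group $\Pi=\pi_1(\mathbb C\setminus\Xi,z)$ acts on $\Omega$. Any path with endpoints outside $\Xi$ can be perturbed to avoid $\Xi$, without changing the continuation of finitely many given germs.

Let a group $\Gamma$ act on $\Omega$ through $\Pi$. Define $\mathcal F_s(\Gamma)$ as the smallest differential subfield $F\subset\Omega$ such that:

- **(a)** $F$ contains all $\Gamma$-fixed elements;
- **(b)** $F$ contains every element of $\Omega$ that is differentially algebraic over it;
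- **(c)** $F$ contains $\Phi_1,\dots,\Phi_s\in\Omega$ whenever $\gamma\Phi_i\in F+\sum_jF\Phi_j$ for all $i$ and all $\gamma\in\Gamma$.

We use the following *transfer principle*. Let $\iota:\Omega\to\tilde\Omega$ be a field embedding with $(\iota f)'=\lambda\,\iota(f')$, where $\lambda\neq0$ is fixed by $\tilde\Gamma$. Suppose that each $\tilde\gamma\in\tilde\Gamma$ satisfies $\tilde\gamma\iota=\iota\gamma$ for some $\gamma\in\Gamma$. Then $\iota\mathcal F_s(\Gamma)\subset\mathcal F_s(\tilde\Gamma)$. Indeed, the preimage of the latter field is a differential field satisfying (a)–(c).

Define $\Gamma^{[m]}$ by applying the following operation to $\Gamma$ a total of $m$ times: take the commutator subgroup of the subgroup generated by all $m!$-th powers. Homomorphisms map these subgroups into the corresponding ones, and $\Gamma^{[m+m']}\subset(\Gamma^{[m']})^{[m]}$. If $\Gamma$ is virtually solvable, then $\Gamma^{[m]}=1$ for large $m$.

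**Lemma 5.** *For each $f\in\mathcal R_s$ there are $\Xi$ and $m$ such that every germ of $f$ at every $z\notin\Xi$ lies in $F_z:=\mathcal F_s(\Pi^{[m]})$.*

*Proof.* By transfer, continuation along a path from $z$ to $z'$ maps $F_z$ onto $F_{z'}$. So it suffices to treat one germ. Also by transfer, we may enlarge $\Xi$ and $m$, and so use the same pair for finitely many functions. Rational functions and (O1) are then covered by (a) and (b).

For (O2), let $\Xi,m$ serve for $f$. Let $\tilde\Xi$ contain the exceptional set of $\omega$ and all points where a branch of $\omega$ takes a value in $\Xi\cup\{\infty\}$. This set is countable, because the Riemann surface of $\omega$ is second countable. Composition with a germ of $\omega$ embeds $\Omega(\Xi,\omega(z))$ in $\Omega(\tilde\Xi,z)$.

For some $m'$, the group $\tilde\Pi^{[m']}$ fixes this germ. Hence $\omega$ maps it homomorphically to $\Pi$, and maps $\tilde\Pi^{[m+m']}$ into $\Pi^{[m]}$. The transfer principle applies with $\lambda=\omega'$.

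For (O3), let $\Xi,m$ serve for all the coefficients, and add the exceptional points of $\mathcal L$ to $\Xi$. Near any other point of $\mathcal L$, Morera's theorem continues both $\Phi^+$ and $\Phi^-$ across the arc, and the relation $\Phi^+=G\Phi^-+c$ persists. So the space $F_z+\sum_iF_z\Phi_i$ is the same for both continuations. It is thus well defined at every $z\notin\Xi$.

Cover a path by finitely many small discs. In each disc, the elements of this space continue along the path and stay in the corresponding space. So the germs $\Phi_i$ lie in $\Omega$, and (c) shows that they lie in $F_z$. $\square$

### C.2 Density of the monodromy

Suppose, contrary to Theorem 2, that all entries of $D$ lie in $\mathcal R_{r-1}$. Choose $\Xi$ and $m\ge1$ by Lemma 5, with $\mathbb K\subset\Omega$, and perturb the base point and the given loops to avoid $\Xi$. Let $\Lambda$ be the free group on these loops $\gamma_\nu$, and put $\Gamma=\Lambda^{[m]}$. By transfer,

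$$D\in\mathcal F_{r-1}(\Gamma)^l.\tag{7}$$

Define a homomorphism on $\Lambda$ by $\rho(\gamma_\nu)=M_\nu^{-1}$. Since $\Lambda$ fixes $\mathbb K$, we have $\rho(\gamma)\gamma(D)=D$ for all $\gamma\in\Lambda$.

After a change of basis over $\mathbb K$, the space $E$ is spanned by the first $r$ coordinate vectors. Then $\rho$ takes values in the group of matrices

$$\begin{pmatrix}U&*\\0&1\end{pmatrix},\qquad U\in GL_r.$$

Let $\mathfrak h$ be its Lie algebra. Let $\mathbb G$ be the subgroup with $\det U=1$, with Lie algebra $\mathfrak g$. Since $r\ge2$, we have $\mathfrak g=[\mathfrak h,\mathfrak h]=[\mathfrak g,\mathfrak g]$, and $\mathbb G$ fixes no non-zero vector.

Regard $\mathbb G_n=\mathbb G(\mathbb C[t]/t^{n+1})$ as a complex algebraic group. It is connected and perfect, and its quotient by the unipotent radical is $SL_r$. The Taylor map $\mathsf T_tf=\sum_if^{(i)}t^i/i!$ is a ring homomorphism. Put $\rho_n=\mathsf T_t\rho\bmod t^{n+1}$.

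We use two standard facts in characteristic zero [2]. A closed linear group contains the semisimple and unipotent parts of its elements. A non-empty invariant projective variety contains a closed orbit, whose stabilizer is parabolic.

**Lemma 6.** *For every $n$, the group $\rho_n(\Gamma)$ is Zariski dense in $\mathbb G_n$ over $\overline{\mathbb K}$.*

*Proof.* Write $M_\nu=1+(\delta_\nu-1)\Theta_\nu$, where $\delta_\nu=\det M_\nu$ and $\Theta_\nu$ is an idempotent of rank one. The $\Theta_\nu$ span $\mathfrak h$ over $\mathbb K$. The semisimple and unipotent parts of $\mathsf T_tM_\nu$ are

$$1+(\delta_\nu-1)\mathsf T_t\Theta_\nu\quad\text{and}\quad\exp(s_\nu\mathsf T_t\Theta_\nu),\qquad s_\nu=\log\frac{\mathsf T_t\delta_\nu}{\delta_\nu}=\frac{\delta_\nu'}{\delta_\nu}\,t+\cdots.$$

As $\delta_\nu$ is non-constant, the first has infinite order and $\delta_\nu'\neq0$. So the Lie algebra $\mathfrak a$ of the closure of $\rho_n(\Lambda)$ contains $\mathsf T_t\Theta_\nu$ and $s_\nu\mathsf T_t\Theta_\nu$.

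Consequently, for every $\xi\in\mathfrak h$, the algebra $\mathfrak a$ contains elements $\xi+O(t)$ and $t\xi+O(t^2)$. Taking brackets, $[\mathfrak a,\mathfrak a]$ contains an element $t^i\xi+O(t^{i+1})$ for every $\xi\in\mathfrak g$ and $i\le n$. It lies in the Lie algebra of $\mathbb G_n$, and so equals it.

Thus the closure of $\rho_n(\Lambda)$ contains $\mathbb G_n$. This property passes to the subgroup generated by $m!$-th powers, since $\mathbb G_n$ is connected. It passes to commutator subgroups, since $\mathbb G_n$ is perfect. Finally, all commutators lie in $\mathbb G_n$. $\square$

### C.3 Neutral fields

A *module* means a finite-dimensional algebraic representation $V$ of some $\mathbb G_n$ over $\mathbb C$. Let $F\subset\Omega$ be a $\Gamma$-stable field containing the fixed field $\Omega^\Gamma$. Then $\Gamma$ acts on $V_F=V\otimes F$ by

$$\gamma\cdot v=\rho_n(\gamma)\gamma(v).$$

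Call a subspace *stable* if this action preserves it, and *invariant* if $\mathbb G_n$ preserves it. Call $F$ *neutral* if, for every module $V$, each stable subspace of $V_F$ is invariant.

The field $\Omega^\Gamma$ is neutral by Lemma 6. A union of a chain of neutral fields is neutral. We need three further observations.

**(N1)** *$F$ is neutral if and only if $V_F$ has no stable line whenever $V^{\mathbb G_n}=0$.*

Since $\mathbb G_n$ is perfect, an invariant line consists of fixed vectors. This gives one direction. Conversely, a stable subspace gives a stable line in an exterior power $W$ of $V$. If the subspace is not invariant, this line has non-zero image in $W/W^{\mathbb G_n}$. That quotient has no non-zero fixed vectors, again because $\mathbb G_n$ is perfect.

**(N2)** *Let $F$ be neutral, and let $v\in V_\Omega$ span a stable line. Then the smallest $F$-variety $Z\subset\mathbb P(V)$ containing $[v]$ is invariant. It is irreducible over $F$, and its function field is the field $F([v])$ generated by the ratios of the coordinates of $v$.*

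Indeed, in each degree, the forms over $F$ that vanish at $v$ make up a stable subspace. Together they generate the prime ideal of $Z$.

**(N3)** *If $V^{\mathbb G_n}=0$, every non-empty invariant closed subset of $\mathbb P(V)$ has dimension at least $r-1$.*

Over an algebraic closure, such a set contains a closed orbit, which is not a point. Its stabilizer is a proper parabolic subgroup and contains the unipotent radical. The orbit is therefore a non-trivial flag variety of $SL_r$, of dimension at least $r-1$.

**Lemma 7.** *Let $F$ be neutral. Suppose that $\Phi_1,\dots,\Phi_{r-1}\in\Omega$ satisfy $\gamma\Phi_i\in F+\sum_jF\Phi_j$ for all $i$ and all $\gamma\in\Gamma$. Then $F_1=F(\Phi_1,\dots,\Phi_{r-1})$ is neutral.*

*Proof.* Otherwise (N1) gives a stable line $[v]$ in $V_{F_1}$ with $V^{\mathbb G_n}=0$. Its variety $Z$ has dimension at least $r-1$, by (N2) and (N3). But $F_1$ has transcendence degree at most $r-1$ over $F$. So $\dim Z=r-1$, and $F_1$ is finite over the $\Gamma$-stable field $F([v])$.

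Fix $d$. Let $\mathcal U\subset F([v])$ consist of the traces of all polynomials of degree at most $d$ in the $\Phi_i$, with coefficients in $F$. This is a finite-dimensional $F$-space preserved by $\Gamma$.

Consider the forms $f$ over $F$ such that, for each $u\in\mathcal U$, we have $uf(v)=f_u(v)$ for some form $f_u$ over $F$ of the same degree. In each degree they make up a stable, hence invariant, subspace. They include a common denominator for a basis of $\mathcal U$, which does not vanish at $v$.

Their common zeros in $Z$ thus form an invariant closed set of dimension less than $r-1$. It is empty by (N3). So every $u\in\mathcal U$ is regular on the projective variety $Z$, and hence algebraic over $F$.

In particular, the traces of all powers of $\Phi_i$ are algebraic over $F$. By Newton's identities, so is $\Phi_i$. This gives $\dim Z=0$, contrary to $r\ge2$. $\square$

**Lemma 8.** *Let $F$ be a neutral differential field. Then the field $F_1$ of all elements of $\Omega$ that are differentially algebraic over $F$ is neutral.*

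*Proof.* Otherwise take $v\in V_{F_1}$ spanning a stable line, with $V^{\mathbb G_n}=0$. The coordinates of $v$ and all their derivatives generate a field of finite transcendence degree $d$ over $F$.

For $e\ge0$, the substitution $t\mapsto t+\epsilon$ makes $V\otimes\mathbb C[\epsilon]/\epsilon^{e+1}$ a module for $\mathbb G_{n+e}$. Apply $\mathsf T_\epsilon$ to the relation $\rho_n(\gamma)\gamma(v)=\lambda_\gamma v$, and use $\mathsf T_\epsilon\mathsf T_t=\mathsf T_{t+\epsilon}$. This shows that

$$H_e=\Omega[\epsilon]\,\mathsf T_\epsilon v\ \bmod\epsilon^{e+1}$$

is a stable subspace. By (N2), applied to its Plücker vector, its orbit has dimension at most $d$. The Lie algebra of its stabilizer sends $\mathsf T_\epsilon v$ into $H_e$. Hence, for every $e$, the linear map

$$\mathfrak g\otimes\Omega[t]\ni\zeta(t)\longmapsto\zeta(t+\epsilon)\,\mathsf T_\epsilon v\ \bmod H_e\tag{8}$$

has rank at most $d$.

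The line $[v]$ is not invariant. So there are $\xi\in\mathfrak g$ and a linear form $\ell$ over $\Omega$, with $\ell(v)=0$, such that the elements $c_i=\ell((t^i\xi)v)$, $0\le i\le n$, are not all zero. The form $\mathsf T_\epsilon\ell$ kills $H_e$. Applied to the image of $\zeta=\phi(t)\xi$ under (8), it gives

$$\sum_{i=0}^n\frac{\mathsf T_\epsilon c_i}{i!}\,\frac{d^i\phi}{d\epsilon^i}(\epsilon)\ \bmod\epsilon^{e+1}.$$

Before truncation, this is a non-zero linear differential operator in $\epsilon$. Its kernel has dimension at most $n$ over $\Omega$. We can therefore choose $d+1$ polynomials $\phi$ with linearly independent images. These images remain independent modulo $\epsilon^{e+1}$ for large $e$, which contradicts the bound on the rank. $\square$

**End of the proof of Theorem 2.** By Zorn's lemma there is a maximal neutral differential field $F\subset\Omega$. It satisfies (a) by definition and (b) by Lemma 8.

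Let $\Phi$ satisfy the hypothesis of (c) with $s=r-1$. Differentiating that hypothesis shows that Lemma 7 applies successively to $\Phi,\Phi',\Phi'',\dots$. The differential field generated by $\Phi$ over $F$ is therefore neutral, and so equals $F$. Hence $F$ satisfies (c), and $F\supset\mathcal F_{r-1}(\Gamma)$.

By (7), the vector $D$ now spans a stable line in $F^l$. But $\mathbb G_0=\mathbb G$ fixes no non-zero vector of $\mathbb C^l$. This contradicts (N1). $\square$
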